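# The Iteration Number of Path-Based Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many iterations path-based color refinement needs in the worst case. With unbounded path length, one iteration of the PATH-WL test of Graziani et al. (2024) inspects every simple path of a graph. We show that distinguishing graphs of order $n$ can still take $\Omega(n)$ iterations, even with full distance encoding, and this is optimal. The bound holds for graphs of maximum degree 14 and pathwidth at most 6 that 1-WL distinguishes. We then show that paths do not guarantee even a constant-factor saving over 1-WL. For every $\varepsilon>0$, there are graphs of bounded treewidth, with degree bounded in terms of $\varepsilon$, on which 1-WL needs $T=\Omega_\varepsilon(n)$ iterations and PATH-WL needs at least $(1-\varepsilon)T$. On trees, in contrast, $O(\log n)$ iterations with unbounded path length suffice.

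## 1. Introduction

We study whether long paths can take the place of *depth* in graph neural networks (GNNs). A layer of a message-passing GNN, like an iteration of the Weisfeiler-Leman test (1-WL), moves information across one edge. Path-based GNNs (Michel et al., 2023) aggregate along entire paths. Graziani et al. (2024) captured such networks by the test $d$-PATH-WL$^\ell$, which uses all paths of length at most $\ell$ and all distances up to $d$ from the starting node.

Their results show that a single iteration is very strong. For suitable $\ell$, it counts cycles of any given length and separates graphs on which any given level of the $k$-WL hierarchy fails. They also observe that longer paths can lower the number of iterations needed. Their Theorem 4.10 gives a first limit: one iteration without distances can miss what several iterations of 1-WL detect. This leaves open whether a few iterations, say logarithmically many, always suffice once the paths are long enough. We show that in the worst case long paths save almost nothing.

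**Related work.** The 1-WL test can take $n-1$ iterations to stabilize (Kiefer & McKay, 2020). For every fixed dimension, Fürer (2001) proved a linear lower bound. It is tight for the classical two-dimensional algorithm (Döring & Neuen, 2026), and larger polynomial bounds hold in higher dimensions (Grohe et al., 2023; arXiv:2612.37711).

Closest to our work are the linear lower bounds for walk refinement (Lichter et al., 2019) and for spectral invariant GNNs (Gai et al., 2025). Both procedures aggregate *walks* of unbounded length, and both are bounded by 3-WL. These results do not cover simple paths of unbounded length, whose counts escape every fixed WL dimension. Locality yields bounds of order $n/\ell$, which say nothing when $\ell$ is comparable to $n$. Non-isomorphic graphs with equal path layer matrices (e.g., Mel'nikov & Dobrynin, 2000) defeat one iteration without distances. We know of no published lower bound for unrestricted PATH-WL that grows with $n$.

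Our constructions use the parity gadgets of Cai et al. (1992). Slow propagation through parity constraints also underlies the bounds of Fürer (2001) and Berkholz & Nordström (2016), and the blocks of our second construction play a role similar to the one-way switches of Grohe (1999). We control paths through the fact that a path can cross a small node set only a few times, which is familiar from Hamiltonicity (Chvátal, 1973).

**Main contributions.** We prove that the worst-case iteration number of PATH-WL is $\Theta(n)$ for all choices of $d$ and $\ell\ge1$, including unbounded ones (Theorem 4.1). We then prove that its worst-case speed-up over 1-WL is a factor of 1, even on graphs where 1-WL needs linearly many iterations (Theorem 4.3 and Corollary 4.4). Finally, we show that cycles are necessary for a linear lower bound (Proposition 4.5).

## 2. Preliminaries

**Graph theory.** Graphs are finite, simple and undirected, and may carry node colors. A **path** is a sequence $(v_0,\dots,v_k)$, $k\ge0$, of distinct nodes in which consecutive nodes are adjacent. We write $N(v)$ for the neighborhood of $v$, $\operatorname{dist}$ for the shortest path distance, and $[k]=\{1,\dots,k\}$. A coloring $\kappa$ **refines** $\kappa'$ if $\kappa(u)=\kappa(v)$ implies $\kappa'(u)=\kappa'(v)$. A coloring of the disjoint union $G\sqcup H$ is **balanced** if each color occurs equally often in $G$ and $H$.

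**Color refinement.** An iteration of 1-WL recolors each node by its color and the multiset of its neighbors' colors. PATH-WL replaces neighbors by paths.

**Definition 2.1** (Graziani et al., 2024)**.** The *$\kappa$-word* of a path $(v_0,\dots,v_k)$ is
$$\big((\kappa(v_i),\operatorname{dist}(v_0,v_i))\big)_{i=0}^k .$$
Let $P_\kappa(v)$ be the multiset of $\kappa$-words of all paths starting at $v$. *Unrestricted PATH-WL* starts from the input coloring $c^{(0)}$ and sets
$$c^{(s+1)}(v)=\mathsf{HASH}\big(P_{c^{(s)}}(v)\big),$$
where $\mathsf{HASH}$ is injective. The test $d$-PATH-WL$^\ell$ keeps only paths of length at most $\ell$ and erases distances larger than $d$.

**Definition 2.2.** Let $\operatorname{it}_{d,\ell}(G,H)$ be the least number of iterations after which $d$-PATH-WL$^\ell$ gives an unbalanced coloring of $G\sqcup H$, or $\infty$ if this never happens. Define $\operatorname{it}_\infty$ for unrestricted PATH-WL and $\operatorname{it}_{\rm WL}$ for 1-WL in the same way.

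For $\ell\ge1$, these tests refine one another iteration by iteration, so
$$\operatorname{it}_\infty(G,H)\le \operatorname{it}_{d,\ell}(G,H)\le \operatorname{it}_{\rm WL}(G,H). \tag{1}$$
For graphs of order $n$, each of these numbers is at most $n$ if it is finite. Indeed, a balanced coloring has at most $n$ colors, each iteration refines the previous one, and a partition that survives one iteration never changes again.

**Graph neural networks.** After $t$ layers of the PAIN architecture of Graziani et al. (2024), the embedding of $v$ is a function of $c^{(t)}(v)$. Hence, whatever its weights, PAIN needs at least $\operatorname{it}_\infty(G,H)$ layers to distinguish $G$ and $H$.

## 3. Barriers: A Tool for Iteration Lower Bounds

We never compute path multisets. Instead, we exhibit colorings that stay ahead of the test.

**Definition 3.1.** A *barrier* for $G,H$ is a sequence $\kappa_0,\dots,\kappa_T$ of colorings of $G\sqcup H$ such that

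1. $\kappa_0$ refines the input coloring,
2. $\kappa_{s+1}(u)=\kappa_{s+1}(v)$ implies $P_{\kappa_s}(u)=P_{\kappa_s}(v)$ for all $s<T$, and
3. $\kappa_T$ is balanced.

**Lemma 3.2.** *If $\kappa_0,\dots,\kappa_T$ is a barrier for $G,H$, then $\operatorname{it}_\infty(G,H)>T$.*

*Proof.* If $\kappa_s$ refines $c^{(s)}$, then $P_{\kappa_s}(v)$ determines $c^{(s+1)}(v)$, so $\kappa_{s+1}$ refines $c^{(s+1)}$. By induction, the balanced coloring $\kappa_T$ refines $c^{(T)}$, and hence all earlier colorings of the test. □

To verify the second condition we use maps that need not be isomorphisms and may depend on the word being counted.

**Lemma 3.3.** *Let $A,A'\in\{G,H\}$, $u\in V(A)$ and $v\in V(A')$. Suppose that for every path $Q$ from $u$ there is a $\kappa$-preserving bijection $\pi:V(A)\to V(A')$ such that*

- *$\pi(u)=v$ and $\operatorname{dist}(u,z)=\operatorname{dist}(v,\pi(z))$ for all $z$, and*
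- *$\pi$ maps every path from $u$ with the same $\kappa$-word as $Q$ to a path.*

*Then $P_\kappa(u)\subseteq P_\kappa(v)$ as multisets.*

*Proof.* The map $\pi$ injects the paths from $u$ with the word of $Q$ into the paths from $v$ with that word. □

In our applications $u$ and $v$ can be exchanged, so equality follows. The next lemma, proved in Appendix A.1, removes node colors.

**Lemma 3.4.** *Let $G,H$ have minimum degree at least two and nonnegative integer colors. Obtain uncolored graphs $G',H'$ by attaching $c$ leaves to each node of color $c$. Then*
$$\operatorname{it}_\infty(G',H')\ge\operatorname{it}_\infty(G,H),\qquad \operatorname{it}_{\rm WL}(G',H')\le\operatorname{it}_{\rm WL}(G,H)+2 .$$

## 4. The Iteration Number of PATH-WL

Section 4.1 gives the linear lower bound, Section 4.2 compares PATH-WL with 1-WL on the same graphs, and Section 4.3 treats trees. Table 1 collects the results.

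### 4.1. Linearly Many Iterations Are Needed

**Theorem 4.1.** *For every $t\ge0$ there are connected uncolored graphs $G,H$ of order $240t+79$, maximum degree $14$ and pathwidth at most $6$ such that 1-WL distinguishes them and $\operatorname{it}_\infty(G,H)>t$.*

*Proof sketch.* We encode the recurrence $x_{j+1}=x_{j-1}+x_j$ over $\mathbb F_2$ by parity gadgets, adding $x_j$ five times instead of once. The variable $x_j$ is represented by two nodes, and a path has at most four edges at these nodes. So every path leaves one of the five additions unchecked. Violating unchecked additions produces the maps of Lemma 3.3, and information advances only a constant number of steps per iteration. Appendix A.2 has the full proof. □

By (1) and the upper bound following it, the worst-case iteration number of every variant of PATH-WL is $\Theta(n)$. The lower bound depends neither on large diameter nor on a shortage of long paths, as the next corollary (also proved in Appendix A.2) shows.

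**Corollary 4.2.** *For every $t\ge0$ there are uncolored Hamiltonian graphs $G,H$ of order $480t+158$ and diameter two such that 1-WL distinguishes them and $\operatorname{it}_\infty(G,H)>t$.*

For every $w$, some fixed level of the WL hierarchy distinguishes all non-isomorphic graphs of treewidth at most $w$ in $O(\log n)$ iterations (Grohe & Verbitsky, 2006). On the graphs of Theorem 4.1, unrestricted PATH-WL therefore needs exponentially more iterations than a polynomial-time test.

### 4.2. Relation to 1-WL

Theorem 4.1 still allows PATH-WL to be faster than 1-WL by a large constant factor. The next theorem excludes any such guarantee.

**Theorem 4.3.** *For all $h\ge2$ and $m\ge1$ there are connected uncolored graphs $G,H$ of the same order $n\le m\,2^{O(h)}$, with maximum degree $2^{O(h)}$ and treewidth at most $28$, such that*
$$mh\le\operatorname{it}_\infty(G,H)\le\operatorname{it}_{\rm WL}(G,H)\le m(h+2)+1 .$$

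*Proof sketch.* The graphs are chains of $m$ blocks. A block is a forest with $h+2$ levels that evaluates a parity formula on the roots of the previous block. The 1-WL test climbs one level per iteration. A path can enter the trees only a bounded number of times, so on each upper level it misses one input position of the parity gates altogether. This forces PATH-WL to climb one level at a time as well, except at the junctions between blocks. Appendix A.3 has the full proof, and that of the following corollary. □

**Corollary 4.4.** *The following hold.*

*(1) For every $\varepsilon>0$ there are infinitely many pairs of uncolored graphs $G,H$ of equal order $n$, with treewidth at most $28$ and degree $O_\varepsilon(1)$, such that $\operatorname{it}_{\rm WL}(G,H)=\Theta_\varepsilon(n)$ and*
$$\operatorname{it}_\infty(G,H)\ge(1-\varepsilon)\operatorname{it}_{\rm WL}(G,H).$$

*(2) For every $t\ge1$ there are node-colored graphs $G,H$ of order $2^{O(t)}$ with $\operatorname{it}_\infty(G,H)=\operatorname{it}_{\rm WL}(G,H)=t$.*

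The proof of Proposition 4.1 of Graziani et al. (2024) shows that $t$ iterations of PATH-WL simulate $t$ iterations of 1-WL. By part (2), no choice of $d$ and $\ell$ improves this to $t+1$ on node-colored graphs.

### 4.3. Trees

On trees, long paths do replace most of the depth.

**Proposition 4.5.** *With unbounded path length, $0$-PATH-WL distinguishes any two non-isomorphic node-colored trees of order $n\ge2$ within $2\lceil\log_2n\rceil$ iterations.*

*Proof sketch.* As in parallel tree contraction (Miller & Reif, 1985), every two iterations double the size of the branches that have been identified. Appendix A.4 has the full proof. □

Table 1: Iterations needed by unrestricted PATH-WL on graphs of order $n$.

| Result | Graphs | Reference |
|---|---|---|
| $\Theta(n)$ in the worst case | degree $\le14$, pathwidth $\le6$ | Thm. 4.1 |
| $\Theta(n)$ in the worst case | Hamiltonian, diameter 2 | Cor. 4.2 |
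| can be $\ge(1-\varepsilon)\operatorname{it}_{\rm WL}=\Omega_\varepsilon(n)$ | degree $O_\varepsilon(1)$, treewidth $\le28$ | Cor. 4.4 (1) |
| can equal $\operatorname{it}_{\rm WL}=t$ | node-colored, order $2^{O(t)}$ | Cor. 4.4 (2) |
| at most $2\lceil\log_2n\rceil$ | trees | Prop. 4.5 |

## 5. Conclusion and Future Work

Long paths enlarge the set of graph pairs that a GNN can distinguish. In the worst case, however, they leave the required depth essentially unchanged, even on pairs that ordinary message passing already separates.

**Limitations.** These are worst-case results on constructed graphs. The constant $1/240$ is not optimized, and the constants hidden in Theorem 4.3 are very large. We prove exact equality with 1-WL only for node-colored graphs of exponential order.

**Future work.** We do not know whether $\operatorname{it}_\infty=\operatorname{it}_{\rm WL}=t$ is possible for graphs of order polynomial in $t$. We also leave open the iteration number on planar graphs and on graphs of maximum degree four, which are closer to molecular data.

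## A. Proofs

### A.1. Removing colors

*Proof of Lemma 3.4.* Let $T<\operatorname{it}_\infty(G,H)$, and let $c^{(s)}$ be the colorings of unrestricted PATH-WL on $G\sqcup H$. Let $\kappa_s$ assign $c^{(s)}(v)$ to each old node $v$ and $(\text{leaf},c^{(s)}(v))$ to each leaf at $v$.

A path from $v$ is an old path, possibly followed by a leaf. The last letter of the old word determines the number of available leaves, their color and their distance from $v$. A nontrivial path from a leaf $z$ at $v$ consists of $z$ followed by a path from $v$ other than $(v,z)$, with all distances increased by one. In both cases $c^{(s+1)}(v)$ determines the multiset $P_{\kappa_s}$. Since $c^{(T)}$ is balanced, so is $\kappa_T$, and Lemma 3.2 gives the first inequality.

After two iterations of 1-WL, the color of a node tells whether it is a leaf and how many leaves it has. By induction, the color of an old node after $s+2$ iterations determines its color in $G\sqcup H$ after $s$ iterations. This gives the second inequality. □

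### A.2. Linearly many iterations are needed

**The equations.** Let $m=4t+1$. Take variables $x_0,\dots,x_{2m+1}$ and $y_{j,1},\dots,y_{j,4}$ for $j\in[2m]$, all over $\mathbb F_2$. Write $y_{j,0}=x_{j-1}$ and $y_{j,5}=x_{j+1}$, and consider the equations
$$E_{j,i}:\quad y_{j,i-1}+y_{j,i}=x_j\qquad(j\in[2m],\ i\in[5]).$$
They say that $y_{j,i}=x_{j-1}+ix_j$, and in particular $x_{j+1}=x_{j-1}+x_j$. This recurrence is invertible. Hence any values of one pair $(x_{j-1},x_j)$, and so any values of one pair $(y_{j,i-1},y_{j,i})$, extend to a solution.

**The graph $X$.** Each variable $z$ has two nodes $(z,0),(z,1)$. Each equation $E_{j,i}$ has four nodes $(j,i,\alpha,\beta)$ with $\alpha,\beta\in\mathbb F_2$. The node $(j,i,\alpha,\beta)$ is adjacent to
$$(y_{j,i-1},\alpha),\qquad(y_{j,i},\beta),\qquad(x_j,\alpha+\beta).$$
The edges of the third kind are the *hub edges* of $E_{j,i}$.

The nodes of one variable or one equation form a *class*. *Block* $0$ consists of the nodes of $x_0$ and $x_1$. Block $b\in[m]$ consists of the 60 nodes of $E_{j,i}$ and $y_{j,i}$ with $j\in\{2b-1,2b\}$ and $i\in[5]$.

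For $\gamma\in\mathbb F_2$, let $G_\gamma$ be $X$ with the colors $1,2,3,4,5$ on
$$(x_1,0),\ (x_1,1),\ (x_0,0),\ (x_0,1),\ (x_{2m+1},\gamma),$$
respectively, and color $0$ elsewhere.

**Shifts.** Any assignment $f$ of the variables, whether or not it is a solution, defines a class-preserving permutation $\pi_f$ by
$$(z,\alpha)\mapsto(z,\alpha+f(z)),\qquad (j,i,\alpha,\beta)\mapsto\big(j,i,\alpha+f(y_{j,i-1}),\beta+f(y_{j,i})\big).$$
We have $\pi_{f+f'}=\pi_f\pi_{f'}$. The map $\pi_f$ preserves all edges except the hub edges of equations that $f$ violates. Solutions therefore give automorphisms of $X$, and by the extension property above these act transitively on every class.

Call an equation *unchecked* by a path $Q$ if $Q$ contains none of its hub edges. This depends only on the sequence of classes along $Q$.

**Lemma A.1.** *Fix a path $Q$ and $b\in[m]$. There is a linear map $g\mapsto g^{[b]}$ from solutions to assignments such that $g^{[b]}$ violates only equations unchecked by $Q$, and $\pi_{g^{[b]}}$ is the identity on blocks below $b$ and equals $\pi_g$ on blocks above $b$.*

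*Proof.* The path $Q$ has at most four edges at the two nodes of $x_j$. So for each $j\in\{2b-1,2b\}$ we can fix an unchecked equation $E_{j,i_j}$.

Let $f=g^{[b]}$ be $0$ on the variables of blocks below $b$. Let it agree with $g$ on $x_{2b}$, on $x_{2b+1}$ and on the variables of blocks above $b$. For $j\in\{2b-1,2b\}$ and $i\in[4]$, set
$$f(y_{j,i})=\begin{cases}f(x_{j-1})+i\,f(x_j)&\text{if }i<i_j,\\ f(x_{j+1})+(5-i)f(x_j)&\text{if }i\ge i_j.\end{cases}$$
The equations of lower blocks involve no variable of block $b$, and the equations of higher blocks involve only $x_{2b}$ and $x_{2b+1}$ from it. Hence only the two equations $E_{j,i_j}$ can fail, and $\pi_f$ acts as claimed. □

**Lemma A.2.** *If the blocks of $u$ and $z$ differ by at least two, then $\operatorname{dist}(u,z)$ depends only on the classes of $u$ and $z$.*

*Proof.* Say that $u$ lies in the lower block, and let $b$ be a block strictly between the two. Let $u',z'$ lie in the classes of $u,z$. Choose solutions $g_1,g_2$ with $\pi_{g_1}(u)=u'$ and $\pi_{g_2}(z)=z'$. Apply Lemma A.1 to a shortest $u$–$z$ path $Q$, and put $f=g_1+(g_1+g_2)^{[b]}$. Then $\pi_f(Q)$ is a $u'$–$z'$ path, so $\operatorname{dist}(u',z')\le\operatorname{dist}(u,z)$. Equality follows by symmetry. □

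*Proof of Theorem 4.1.* **The barrier.** Fix a solution $g_*$ with $g_*(x_{2m+1})=1$. For $0\le s\le t$ and a node $v$ in block $b$ of $G_\gamma$, define
$$\kappa_s(v)=\begin{cases}v&\text{if }b\le2s,\\ \pi_{\gamma g_*}(v)&\text{if }b\ge m-2s,\\ \text{the class of }v&\text{otherwise.}\end{cases}$$
Each $\kappa_s$ is balanced and determines classes, and $\kappa_0$ refines the input coloring.

Let $s<t$, and let $u\in V(G_\gamma)$ and $v\in V(G_{\gamma'})$ have the same $\kappa_{s+1}$-color. Let $b$ be their block, and put $g_2=(\gamma+\gamma')g_*$. Choose a solution $g_1$ with $\pi_{g_1}(u)=v$, taking $g_1=0$ if $b\le2s+2$ and $g_1=g_2$ if $b\ge m-2s-2$. Given a path $Q$ from $u$, use Lemma A.1 to define
$$f=g_1^{[2s+1]}+(g_1+g_2)^{[m-2s-1]} .$$
The map $\pi_f$ is the identity on blocks up to $2s$ and equals $\pi_{g_2}$ on blocks from $m-2s$ on. So it preserves $\kappa_s$ as a map from $G_\gamma$ to $G_{\gamma'}$. Since $f$ violates only unchecked equations, $\pi_f$ maps every path with the word of $Q$ to a path.

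Next, $\pi_f$ agrees with $\pi_{g_1}$ on blocks $b-1$, $b$ and $b+1$. Using $m\ge4s+5$, we check three cases.

- If $b\le2s+2$, then $g_1=0$ and $b+1<m-2s-1$.
- If $b\ge m-2s-2$, then $g_1+g_2=0$ and $b-1>2s+1$.
- Otherwise, all three blocks lie strictly between $2s+1$ and $m-2s-1$.

Thus $\pi_f(u)=v$. Distances from $u$ to these three blocks are preserved because $\pi_{g_1}$ is an automorphism of $X$. All other distances from $u$ are preserved by Lemma A.2. Lemmas 3.3 and 3.2 give $\operatorname{it}_\infty(G_0,G_1)>t$.

**1-WL distinguishes the graphs.** Suppose that the stable 1-WL coloring of $G_0\sqcup G_1$ is balanced. Call a node of $X$ *pinned* if its two copies form a color class. The nodes of block $0$ are pinned. Moreover, if some pinned nodes have a common neighbor $z$ and all their other common neighbors are pinned, then stability and balance force $z$ to be pinned.

Process the equations in lexicographic order. On reaching $E_{j,i}$, the nodes of $y_{j,i-1}$, of $x_j$ and of all earlier equations are pinned. The only remaining common neighbor of $(y_{j,i-1},\alpha)$ and $(x_j,\alpha+\beta)$ is $(j,i,\alpha,\beta)$, which is therefore pinned. So is its only remaining neighbor $(y_{j,i},\beta)$. Eventually $(x_{2m+1},0)$ is pinned, although its two copies have different input colors. This is a contradiction.

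**Parameters.** Apply Lemma 3.4, which adds 15 leaves. The resulting graphs are connected and have $4+60m+15=240t+79$ nodes. Each variable occurs in at most seven equations, and each occurrence contributes two to the degrees of its nodes. The nodes of $x_1$ have degree $12$ in $X$, and those of $x_0$ and $x_{2m+1}$ have degree $2$. Hence the maximum degree, including leaves, is $14$.

For each equation in lexicographic order, form four bags, each consisting of its six variable nodes and one of its own nodes. Treat the leaves in the same way at the first and the last equation. The equations containing a given variable are consecutive, so this is a path decomposition of width $6$. □

*Proof of Corollary 4.2.* Let $n=240t+79$. Add a clique $K_n$ to each of the two uncolored graphs above, and join it to all old nodes. The results are Hamiltonian and have diameter two. The clique nodes are recognized by their degree, so 1-WL still distinguishes the graphs.

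Name the leaves and clique nodes identically in both graphs. Extend each $\kappa_s$ by coloring them with their names, and let $\pi_f$ fix them. If $u=v$ is such a node, take $g_1=0$. Lemma A.1 applies to paths of the larger graphs, since it uses only the bound of four edges at two nodes.

The map $\pi_f$ preserves all edges at clique nodes. It also preserves the edges at leaves, because it fixes block $0$ and sends $(x_{2m+1},\gamma)$ to $(x_{2m+1},\gamma')$. For $u\in V(X)$, it preserves distances from $u$ within $X$ as before. So in all cases it maps $N(u)$ onto $N(v)$, and in a graph of diameter two this preserves all distances from $u$. Hence the extended colorings form a barrier. □

### A.3. Relation to 1-WL

**The graph $X$.** Put $L=h+2$ and
$$q_1=2,\qquad q_2=5,\qquad q_3=\dots=q_{L-1}=38,\qquad q_L=1 .$$
There are *ports* $(j,p,\alpha)$ for $0\le j\le m$, $p\in\{0,\dots,5\}$ and $\alpha\in\mathbb F_2$. For $j\ge1$, the port $(j,p,\alpha)$ is the root of a tree $T(j,p,\alpha)$. Every tree node has a *level* $r\in[L]$, an *index*, and a *state* in $\mathbb F_2^{q_r}$. The *parity* of a state is the sum of its coordinates.

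- The root has level $L$, index $p$ and state $\alpha$.
- Consider a node of level $r\ge2$ with state $a$. For each $i\in[q_r]$ and each $a'\in\mathbb F_2^{q_{r-1}}$ of parity $a_i$, it has one child with level $r-1$, index $i$ and state $a'$.
- A node of level $1$ with index $i\in[5]$ and state $(\alpha,\beta)$ is joined to the ports $(j-1,0,\alpha)$ and $(j-1,i,\beta)$. The first of these edges is its *hub edge*.

*Block* $j$ consists of the twelve trees $T(j,\cdot,\cdot)$, or of the twelve ports if $j=0$, together with an *apex*. The apex is joined to all other nodes of blocks $j-1$, $j$ and $j+1$.

The *address* of a tree node lists the entries (index, state) from the root down to that node. Its *class* consists of its block number and the indices in its address. Each apex and each port of block $0$ forms a class by itself.

Edges join equal or consecutive blocks. Because of the apexes, distinct non-adjacent nodes in blocks $j$ and $j'$ therefore have distance $\max(2,|j-j'|)$. Consequently:

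$(\ast)$ A class-preserving permutation that maps $u$ to $v$ and $N(u)$ onto $N(v)$ preserves all distances from $u$.

To obtain $G_\gamma$, color each tree node by its level, its index and a *flag*, which is set exactly on $T(m,0,\gamma)$. Give each port of block $0$ its own color, and give all apexes one further color.

**Lemma A.3.** $\operatorname{it}_{\rm WL}(G_0,G_1)\le mL-1$.

*Proof.* We claim that, among the nodes of level $r$ in block $j$, the color after $(j-1)L+r$ iterations determines the state. This follows by induction. A node of level $1$ reads its state from its two ports. A higher node reads coordinate $i$ of its state as the parity of any child with index $i$.

The flagged nodes of level $L-1$ lie in block $m$, and in $G_\gamma$ their states have parity $\gamma$. So the coloring after $mL-1$ iterations is unbalanced. □

**Translations.** For $f=(f_0,\dots,f_5)\in\mathbb F_2^6$, let $\tau_f$ change the addresses in a block $j\ge1$ as follows.

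- It adds $(f_0,f_i)$ to the state in each level-1 entry with index $i$.
- It adds $(f_0+f_i)_{i\in[5]}$ to each level-2 state.
- It adds $\sum_{i=1}^5(f_0+f_i)$ to every coordinate of each level-3 state.

Since $38$ is even, the parities of level-3 states are unchanged. All parity conditions thus remain valid, and $\tau_f$ is an automorphism of each tree that fixes its root. It also preserves the edges to the ports of block $j-1$, provided that these are moved by $(j-1,p,\alpha)\mapsto(j-1,p,\alpha+f_p)$. We have $\tau_{f+f'}=\tau_f\tau_{f'}$, and we write $e_0,\dots,e_5$ for the unit vectors of $\mathbb F_2^6$.

**The colorings.** For $j\in[m]$ and $k\in[h+1]$, the color $\kappa_{j,k}(v)$ records the class of $v$ and, in addition,

- its whole address, if $v$ is a tree node of a block below $j$;
- the states of level at most $k$ in its address, if $v$ is a tree node of block $j$ and $k\ge2$.

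In particular, $\kappa_{j,1}$ records no states in block $j$. In the lexicographic order of $(j,k)$, each coloring refines all earlier ones.

**Lemma A.4.** *Let $Q$ be a path, $b\in[m]$ and $k\in[h]$. Let $u,v$ be tree nodes of block $b$ with $\kappa_{b,k+1}(u)=\kappa_{b,k+1}(v)$. Let $T,T'$ be their trees, and let $p$ be the common index of their roots. Then there is a permutation $\pi$ of $V(X)$ such that:*

*(a) $\pi(u)=v$, $\pi$ preserves $\kappa_{b,k}$, and $\pi$ maps trees onto trees.*

*(b) $\pi$ maps every path with the class sequence of $Q$ to a path.*

*(c) $\pi(N(z))=N(\pi(z))$ for $z=u$. If $k\ge2$, this also holds for every $z$ outside $T(b,p,0)\cup T(b,p,1)$.*

*(d) If $T\ne T'$ and $b<m$, then $\pi$ acts as $\tau_{e_p}$ on the trees of block $b+1$. It fixes all other nodes outside $T\cup T'$.*

*Proof.* **Step 1: unused edges.** Let $Y$ be the set of non-root nodes of $T(b,p,0)$ and $T(b,p,1)$.

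Suppose $k=1$. The path $Q$ has at most four edges at the ports $(b-1,0,0)$ and $(b-1,0,1)$. So for some $i\in[5]$, it avoids the set $F$ of hub edges of the level-1 nodes of $Y$ with index $i$.

Suppose $k\ge2$. At most 17 nodes outside $Y$ have a neighbor in $Y$, namely twelve ports, two roots and three apexes. Hence $Q$ meets $Y$ in at most 18 maximal subpaths. Each of them is a path in a rooted tree, so it has at most two edges between levels $k$ and $k+1$. As $3\le k+1\le L-1$, both levels lie in $Y$, and the nodes of level $k$ have $38>36$ possible indices. So for some $i\in[38]$, the path $Q$ avoids the set $F$ of edges that join the level-$k$ nodes of $Y$ with index $i$ to their parents.

In both cases, classes determine whether an edge belongs to $F$ and whether a node is incident with $F$. We construct $\pi$ as a class-preserving automorphism of $X-F$. This yields (b), and it yields (c) at every node not incident with $F$. We begin with a bijection $\varphi:T\to T'$.

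**Step 2: levels at least $k+1$.** The *reduced address* of a node of level at least $k+1$ is obtained by deleting the root state and coordinate $i$ of every other state. Within a given tree, the deleted coordinates are recovered from the top down by the parity conditions, and the remaining coordinates are unconstrained. So these nodes of $T$, and those of $T'$, correspond bijectively to the same set of reduced addresses.

Let $u^*,v^*$ be $u,v$ if their level is at least $k+1$, and their ancestors of level $k+1$ otherwise. For $k+1\le r<L$, let $\delta_r$ be the difference of the reduced level-$r$ states in the addresses of $u^*$ and $v^*$. Put $\delta_r=0$ if these addresses do not reach level $r$. The hypothesis on $u$ and $v$ gives $\delta_{k+1}=0$.

Let $\varphi$ add $\delta_r$ to the level-$r$ state of every reduced address. This is a class-preserving isomorphism between the upper parts of $T$ and $T'$, with $\varphi(u^*)=v^*$. For each $x$ of level $k+1$, the states of $x$ and $\varphi(x)$ differ at most in coordinate $i$.

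**Step 3: lower levels.** Let $x\in T$ have level $k+1$. Map each descendant of $x$ that is reached through a child of index other than $i$ to the descendant of $\varphi(x)$ with the same remaining address entries. This node exists because the relevant coordinates of the two states agree. The children of index $i$ are treated as follows.

If $k=1$, map the child of $x$ with index $i$ and state $(\alpha,\beta)$ to the unique child of $\varphi(x)$ with index $i$ and second coordinate $\beta$. Only its hub edge can be broken, and this edge lies in $F$.

If $k\ge2$, choose a bijection $\rho$ from the level-$(k+1)$ nodes of $T$ to those of $T'$ that preserves the class and coordinate $i$ of the state. Such a bijection exists because classes have equal sizes in $T$ and $T'$, and exactly half of the vectors of either parity in $\mathbb F_2^{38}$ have coordinate $i$ equal to $0$. If $u^*$ has level $k+1$, then $u^*$ and $v^*$ have the same state, and we require $\rho(u^*)=v^*$. Map each descendant of $x$ that is reached through a child of index $i$ to the descendant of $\rho(x)$ with the same remaining entries. Only edges of $F$ can be broken, and no address entry of level at most $k$ changes.

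**Step 4: completion.** In both cases $\varphi$ preserves $\kappa_{b,k}$. After $F$ is deleted, it is an isomorphism from $T$ to $T'$ that also respects the edges to the ports of block $b-1$. If $u^*$ has level $k+1$, the whole subtree of $u^*$ is mapped onto that of $v^*$ with all lower entries unchanged. Hence $\varphi(u)=v$, and any edges of $F$ at $u$ are mapped onto those at $v$.

Let $\pi=\varphi$ on $T$. If $T\ne T'$, let $\pi=\varphi^{-1}$ on $T'$. In that case the two roots are exchanged, and if $b<m$ we preserve their edges into block $b+1$ by applying $\tau_{e_p}$ there. Fix all other nodes. Edges at apexes are preserved because blocks are. This permutation satisfies (a)–(d). □

We call the permutation of Lemma A.4 a *$(b,k)$-move*. The roots $(b,p,0)$ and $(b,p,1)$ have the same $\kappa_{b,h+1}$-color, so some $(b,h)$-move exchanges their trees. We call it the *swap at $(b,p)$*. Since $h\ge2$, swaps satisfy both parts of (c).

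**Lemma A.5.** *Add the flag to each of the colorings $\kappa_{j,k}$ with $j\in[m]$ and $k\in[h]$. In lexicographic order, these $mh$ colorings form a barrier for $G_0,G_1$.*

*Proof.* The first coloring refines the input coloring. The swap at $(m,0)$ shows that the last one is balanced.

The successor of $\kappa_{j,k}$ refines $\kappa_{j,k+1}$. So let $u\in V(G_\gamma)$ and $v\in V(G_{\gamma'})$ have equal flags and equal $\kappa_{j,k+1}$-colors, and let $Q$ be a path from $u$. We compose moves for $Q$ that take $u$ to $v$ and preserve $\kappa_{j,k}$.

*Case 1: $u$ is not a tree node of any block $b\ge j$.* Then $u=v$ as nodes of $X$, and we take the identity.

*Case 2: $u$ is a tree node of block $j$.* We take a $(j,k)$-move.

*Case 3: $u$ is a tree node of a block $b>j$.* We first find $f$ with $\kappa_{b,2}(\tau_f(u))=\kappa_{b,2}(v)$. If $u$ has level at least $3$, take $f=0$. Otherwise, let $a,a'$ be the level-2 states in the addresses of $u,v$. If $u,v$ have level $2$, put $f_0=0$. If they have level $1$ and states $(\alpha,\beta),(\alpha',\beta')$, put $f_0=\alpha+\alpha'$. In either case, put $f_i=f_0+a_i+a_i'$ for $i\in[5]$. Then the level-2 states of $\tau_f(u)$ and $v$ agree. At level $1$ the first coordinates agree, and so do the second coordinates by parity.

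Now apply the swaps at $(b-1,p)$ for all $p$ with $f_p=1$. By (d), together they act as $\tau_f$ on block $b$. Follow them by a $(b,1)$-move from $\tau_f(u)$ to $v$. All these moves preserve $\kappa_{j,k}$, because $b-1\ge j$.

It remains to preserve flags. The permutation obtained so far permutes the two trees $T(m,0,0)$ and $T(m,0,1)$. If $u$ lies in one of them, then the flagged tree of $G_\gamma$ is mapped to that of $G_{\gamma'}$, since $u$ and $v$ have equal flags. Otherwise we append the swap at $(m,0)$ if necessary, which fixes $v$.

By (c), each move carries the neighborhood of the current image of $u$ onto that of the next image. By $(\ast)$, the composition preserves distances from $u$. By (b), it maps every path with the word of $Q$ to a path. Lemma 3.3 now gives the second barrier condition. □

*Proof of Theorem 4.3.* Lemmas A.5 and 3.2 give $\operatorname{it}_\infty(G_0,G_1)\ge mh$. There are $O(h)$ input colors. Number them consecutively and apply Lemma 3.4. With Lemma A.3, we obtain connected uncolored graphs of equal order that satisfy
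$$mh\le\operatorname{it}_\infty\le\operatorname{it}_{\rm WL}\le mL+1=m(h+2)+1 .$$
Every tree node has fewer than $2^{43}$ children, so a block has $2^{O(h)}$ nodes, including the added leaves. This bounds the order and the degree.

For $j\in[m]$, the non-root tree nodes of block $j$ induce a forest. Take a tree decomposition of this forest of width one. Add to every bag the 24 ports of blocks $j-1$ and $j$ and the apexes of blocks $j-1$, $j$ and $j+1$. Linking the decompositions for consecutive $j$ gives a tree decomposition of $X$ of width at most $28$. Attaching leaves does not increase this bound. □

*Proof of Corollary 4.4.* For (1), fix $h\ge2$ with $h/(h+3)\ge1-\varepsilon$ and let $m$ grow. Then $n=\Theta_\varepsilon(m)$ and
$$mh\le\operatorname{it}_\infty\le\operatorname{it}_{\rm WL}\le m(h+3).$$

For (2), take $m=1$ and $h=t+1$, and use $\kappa_{1,2}$ together with the flag as the input coloring. By Lemma A.5, the $t$ flagged colorings $\kappa_{1,2},\dots,\kappa_{1,h}$ form a barrier, so $\operatorname{it}_\infty\ge t$. The states of level $2$ are now part of the input. As in Lemma A.3, 1-WL determines the states of level $L-1=t+2$ after $t$ iterations, so $\operatorname{it}_{\rm WL}\le t$. Equality follows from (1). □

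### A.4. Trees

*Proof of Proposition 4.5.* Let $c_s$ be the coloring of the union of the two trees after $s$ iterations. For an edge $uv$, the *branch* $T_{uv}$ is the component containing $v$ after this edge is deleted, rooted at $v$. Let $P_s(v)$ be the multiset of $c_s$-color sequences of paths from $v$, and let $B_s(u,v)$ be its part coming from paths inside $T_{uv}$. Then
$$P_s(v)=B_s(u,v)\uplus c_s(v)\cdot B_s(v,u),$$
where the dot denotes prefixing. The same identity holds with $u$ and $v$ exchanged. By induction on the length of the sequences, the pair $(c_{s+1}(u),c_{s+1}(v))$ determines $B_s(u,v)$. In particular, $(c_1(u),c_1(v))$ determines $|T_{uv}|=|B_0(u,v)|$.

We prove two statements by induction on $s\ge1$.

1. If $|T_{uv}|<2^s$, then $(c_{2s-1}(u),c_{2s-1}(v))$ determines $T_{uv}$ up to isomorphism.
2. The color $c_{2s}(x)$ determines the multiset of branches $T_{xy}$ with fewer than $2^s$ nodes.

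The first statement implies the second, because $c_{2s}(x)$ determines $c_{2s-1}(x)$ and the multiset of $c_{2s-1}$-colors on $N(x)$. For $s=1$, the first statement is immediate.

For the inductive step, let $2^s\le|T_{uv}|<2^{s+1}$. The nodes of $T_{uv}$ whose subtrees have at least $2^s$ nodes form a path from $v$. Its color sequence is the unique longest member of $B_{2s}(u,v)$ in which every two consecutive colors indicate a branch with at least $2^s$ nodes. So $(c_{2s+1}(u),c_{2s+1}(v))$ determines this sequence, as well as $c_{2s}(u)$.

At each node of this path, the second statement gives all branches with fewer than $2^s$ nodes. If the branch pointing back towards $u$ is among them, the first statement identifies it, and we discard it. The remaining branches are exactly the subtrees hanging from the path. This determines $T_{uv}$ and completes the induction.

For $s=\lceil\log_2n\rceil$, every branch has fewer than $2^s$ nodes. Hence $c_{2s}(x)$ determines the whole tree rooted at $x$. □
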